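# Implicit Regularization at the Sampling Limit: Gradient Descent Converges Linearly for Noisy Matrix Completion from $O(\mu rn\log n)$ Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Chi and Chen proved that gradient descent with spectral initialization completes a well-conditioned, $\mu$-incoherent, positive semidefinite $n\times n$ matrix of rank $r$ without any regularization. Their theorem needs order $\mu^3r^3n\log^3n$ samples, which later work reduced to $\mu^2r^2n\log n$. The information-theoretic limit $\mu rn\log n$ has recently been attained, but by other algorithms and for noiseless data.

We show that the original algorithm attains this limit, also in the presence of noise. For condition number $\kappa$, it converges linearly from $O(\kappa^2\mu rn\log n)$ samples, and its spectral, row-wise and entrywise errors are controlled at every iteration. The admissible noise level does not deteriorate with the rank or the incoherence. The proof runs gradient descent on formal power series in the sampling mask and the noise, and then shows that the true iterates track a truncation of these series.

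## 1 Introduction

### 1.1 Matrix completion and empirical loss minimization

Suppose that a positive semidefinite (PSD) matrix $M^\star=X^\star X^{\star\top}$, with $X^\star\in\mathbb R^{n\times r}$, is observed on a random symmetric set $\Omega$ containing each entry with probability $p$. The observations are corrupted by a noise matrix $E$ of level $\sigma$. A direct way to estimate $X^\star$ is to run gradient descent (GD) on

$$f(X)=\frac1{4p}\sum_{(j,k)\in\Omega}\big(XX^\top-M^\star-E\big)_{jk}^2. \tag{1}$$

This loss is nonconvex, and it behaves well only at matrices whose rows are all small. Early analyses therefore added a penalty or a projection [KMO10, SL16, CW15]. Ma, Wang, Chi and Chen [MWCC20, Theorem 2] showed that vanilla GD keeps the rows small by itself, an effect they named *implicit regularization*.

### 1.2 Does simplicity cost samples?

The guarantee in [MWCC20] is cubic in $\mu r$, and improving it is the first open problem listed there. Table 1 summarizes the progress since. To our knowledge, all existing guarantees for vanilla GD are at least quadratic in $\mu r$. The same is true of entrywise guarantees proportional to the noise level. Is this loss real?

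**Table 1.** Prior theory and the present result, up to absolute constants.

| Method | Required $np$ | Admissible $\frac{\sigma}{\sigma_{\min}}\sqrt{n/p}$ |
|---|---|---|
| Vanilla GD, $\kappa=O(1)$ [MWCC20] | $\mu^3r^3\log^3n$ | $(\mu r\log^3n)^{-1/2}$ |
| GD without row regularization [CLL20] | $\kappa^{14}\mu^2r^2\log n$ | noiseless |
| Nuclear norm penalty [CCF+20] | $\kappa^4\mu^2r^2\log^3n$ | $(\kappa^4\mu r\log n)^{-1/2}$ |
| Riemannian GD, multiscale start [CLY26] | $\mu r\log n\log(n\kappa)$ | noiseless |
| Nuclear norm [Har26a, YCT+26]; smooth continuation [Har26b] | $\mu r\log n$ | noiseless |
| **Vanilla GD (this paper)** | $\kappa^2\mu r\log n$ | $(\log n)^{-1/2}$ |

### 1.3 This paper

We show that the loss comes from the analysis. With the algorithm of [MWCC20] unchanged, we strengthen its matrix completion theorem as follows.

- **Samples (informal):** $O(\kappa^2\mu rn\log n)$ entries suffice. This is optimal for bounded $\kappa$, the regime of [MWCC20].
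- **Noise (informal):** the spectral and entrywise guarantees hold once $\sigma\sqrt{n\log n/p}\ll\sigma_{\min}$.

### 1.4 Notations

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm, the largest row norm and the largest absolute entry. For a linear map on $\mathbb R^{n\times r}$, $\|\cdot\|$ is the norm induced by $\|\cdot\|_{\rm F}$ unless stated otherwise. The entrywise product is $\circ$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We put $\operatorname{dist}(X,Y)=\min_R\|XR-Y\|_{\rm F}$, where $R$ ranges over orthogonal matrices. The letter $C$ and the symbol $\lesssim$ involve only absolute constants.

## 2 Implicit regularization revisited

### 2.1 Local geometry

Let $\delta_{jk}$ indicate whether $(j,k)\in\Omega$. Define $W_{jk}=\delta_{jk}/p-1$ and $N=p^{-1}\mathcal P_\Omega(E)$. Then

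$$\nabla f(X)=\big[XX^\top-M^\star+W\circ(XX^\top-M^\star)-N\big]X. \tag{2}$$

For $A,B\in\mathbb R^{n\times r}$, introduce the linear maps

$$\mathcal K_1(A,B)V=(W\circ VA^\top)B,\quad \mathcal K_2(A,B)V=(W\circ AV^\top)B,\quad \mathcal K_3(A,B)V=(W\circ AB^\top)V.$$

They satisfy $\mathcal K_l(A,B)^*=\mathcal K_l(B,A)$, and the Hessian is

$$\nabla^2f(X)V=VX^\top X+XV^\top X+\big(XX^\top-M^\star-W\circ M^\star-N\big)V+\sum_{l=1}^3\mathcal K_l(X,X)V. \tag{3}$$

The first two terms produce contraction, provided that the others are small.

### 2.2 Which points enjoy nicer geometry?

Let $A,B$ have unit spectral norm and row norms at most $\sqrt{\mu r/n}$. A bound valid for all such pairs at once is

$$\|W\circ AB^\top\|\le\|W\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}\lesssim \mu r/\sqrt{np}.$$

Uniform bounds of this kind are what lead to the requirement $np\gg\mu^2r^2$. For a pair independent of $\Omega$, the matrix Bernstein inequality gives $\sqrt{\mu r\log n/(np)}$ instead. The iterates do depend on $\Omega$, but they are built from $X^\star$ by the few operations appearing in (2). We will show that such matrices obey the better bound.

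## 3 Main results

Let $M^\star=U\Sigma U^\top$ be a fixed PSD matrix of rank $r$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns and $n\ge2$. Denote its extreme nonzero eigenvalues by $\sigma_{\max}$ and $\sigma_{\min}$. Put $\kappa=\sigma_{\max}/\sigma_{\min}$ and $X^\star=U\Sigma^{1/2}$.

The variables $\delta_{jk}\sim\mathrm{Bernoulli}(p)$ and $E_{jk}$, for $j\le k$, are mutually independent and are extended by symmetry. We assume
$$\mathbb E E_{jk}=0,\qquad \mathbb E\exp(|E_{jk}|/\sigma)\le2,$$
where $\sigma=0$ means $E=0$. This covers sub-Gaussian noise and allows unequal variances.

> **Algorithm 1** (vanilla gradient descent, as in [MWCC20]).
>
> **Spectral initialization:** let $U^0\Sigma^0U^{0\top}$ be the top-$r$ eigendecomposition of $M^0=p^{-1}\mathcal P_\Omega(M^\star+E)$, and set $X^0=U^0(\Sigma^0)^{1/2}$.
>
> **Gradient updates:** $X^{t+1}=\mathcal G(X^t)$ for $t\ge0$, where $\mathcal G(X)=X-\eta\nabla f(X)$.

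**Definition 1** (Incoherence). $M^\star$ is $\mu$-incoherent if $\|U\|_{2,\infty}\le\sqrt{\mu r/n}$.

Let $\widehat H^t$ be an orthogonal matrix $R$ minimizing $\|X^tR-X^\star\|_{\rm F}$.

**Theorem 1.** *There are absolute constants $C_0,c_0,C_1>0$ with the following property. Suppose that $M^\star$ is $\mu$-incoherent and that*

$$n^2p\ge C_0\kappa^2\mu rn\log n,\qquad \sigma\sqrt{\frac{n\log n}p}\le c_0\sigma_{\min},\qquad 0<\eta\le\frac1{2\sigma_{\max}}. \tag{4}$$

*Set*
$$\rho=1-\frac{\eta\sigma_{\min}}4,\qquad \omega_t=\rho^t\sigma_{\max}\sqrt{\frac{\mu r}{np}}+\sigma\sqrt{\frac np}.$$
*Then with probability at least $1-O(n^{-9})$, the iterates of Algorithm 1 satisfy, for all $t\ge0$,*

$$\|X^t\widehat H^t-X^\star\|\le\frac{C_1\omega_t}{\sqrt{\sigma_{\min}}},\qquad \|X^t\widehat H^t-X^\star\|_{2,\infty}\le\frac{C_1\omega_t}{\sqrt{\sigma_{\min}}}\sqrt{\frac{\mu r\log n}n}, \tag{5a}$$

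$$\|X^tX^{t\top}-M^\star\|\le C_1\omega_t,\qquad \|X^tX^{t\top}-M^\star\|_\infty\le C_1\omega_t\,\frac{\mu r\sqrt{\log n}}n. \tag{5b}$$

Frobenius bounds follow by multiplying the spectral bounds by $\sqrt{2r}$. We record several consequences.

- **Comparison with [MWCC20].** Take the smallest valid $\mu$, so that $\|X^\star\|_{2,\infty}\ge\sqrt{\sigma_{\min}\mu r/n}$. For bounded $\kappa$, (5a) then implies all three conclusions of their Theorem 2, with $\sqrt{\mu r}$ in place of $\mu r$ in the transient terms. Their restriction $t=O(n^5)$ is not needed.

- **Implicit regularization.** By (4) and (5a), $\|X^t\|_{2,\infty}\le2\sqrt{\sigma_{\max}\mu r/n}$ for every $t$.

- **Optimal sample complexity.** The missed-row argument of [CT10] applies to PSD matrices with $\kappa=1$. Let the columns of $X^\star$ be normalized indicators of disjoint blocks of size $\ell=n/(\mu r)\ge2$. Changing the sign of one nonzero row goes unobserved with probability $(1-p)^{\ell-1}$. For $p\le1/2$, any method that fails with probability $O(n^{-9})$ therefore needs $np\gtrsim\mu r\log n$.

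- **Noise tolerance.** The noise condition involves none of $\mu$, $r$, $\kappa$. The limiting Frobenius error $\sigma\sqrt{nr/p}$ has the order of the minimax lower bound in [KLT11].

- **Larger step size.** The bound $\eta\le2/(25\kappa\sigma_{\max})$ of [MWCC20] is relaxed by a factor of order $\kappa$. The transient term shrinks by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations.

**Remark 1.** For noiseless data and growing $\kappa$, the methods of [Har26a, YCT+26, Har26b] need fewer samples than (4), and they cover general matrices. Our advance over them is that the rate holds for vanilla GD and holds under noise, with entrywise control.

## 4 Related work

*Convex relaxation.* Following [CR09, CT10], the sample complexity of nuclear norm minimization was reduced to $\mu rn\log n\log(2\mu r)$ in [DC20]. Hariri [Har26a] and Yan et al. [YCT+26] removed the last logarithm. Entrywise bounds under noise were obtained in [CCF+20].

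*Nonconvex methods.* Chen, Liu and Li [CLL20] sharpened the leave-one-out argument of [MWCC20] and extended it to rectangular matrices. Stöger and Zhu [SZ24] obtained the rate $\kappa^2rn$ for GD in Gaussian matrix sensing by tracking errors in the spectral norm. For completion, Cai, Lu and You [CLY26] obtained linear dependence on $r$ for Riemannian methods whose initialization splits the sample. Hariri [Har26b] attained $\mu rn\log n$ with a multiscale spectral iteration that reuses one sample.

*Techniques.* Our moment estimates are closest to those of [Har26a]. That paper expands traces in cumulants and gains one factor $\mu r/n$ for each repeated index (its Lemma A.1). The paper [Har26b] applies expansions with nested masks to a nonlinear iteration. Lemmas 7 and 8 below use the same mechanism. They add noise with an arbitrary variance profile, and a finer count that removes a logarithm from the spectral bounds.

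Taking the moment order inversely proportional to the degree goes back to [CT10]. Sums over bridgeless graphs were studied in [MS12]. Grothendieck's inequality was used for matrix completion in [HSS14], and tree expansions of iterative algorithms appear in [BLM15]. The contraction after alignment in Lemma 5 follows [MWCC20]. The other ingredient that we add is a Banach space of power series in which the entire GD trajectory is handled by one contraction argument.

## 5 A general recipe for trajectory analysis

### 5.1 General model

From now on we rescale so that $\sigma_{\max}=1$, and we write $M=M^\star$, $\lambda=1/\kappa$ and $\nu=\mu r/n\ge1/n$. Thus $\rho=1-\eta\lambda/4$. For an absolute constant $L\ge1$, fixed in Lemma 1, put

$$\epsilon=L\sqrt{\frac{\nu\log n}p},\qquad\tau=L\sigma\sqrt{\frac{n\log n}p},\qquad\beta=16(\epsilon+\tau),\qquad w_t=\rho^t\epsilon+\tau=L\sqrt{\log n}\,\omega_t.$$

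By the choice of $C_0$ and $c_0$, we may assume that $n$ exceeds any given constant and that

$$\beta\le c\lambda,\qquad 36\nu\log n\le p,\qquad \lambda\ge\epsilon\ge n^{-1/2}, \tag{6}$$

where $c>0$ is as small an absolute constant as we need. If $\sigma=0$, omit $N$ throughout.

We first treat the entries of the symmetric matrices $W$ and $N$ as indeterminates.

**Definition 2** (Trees). A *leaf* is a deterministic $A\in\mathbb R^{n\times r}$ with $\|A\|\le1$ and $\|A\|_{2,\infty}\le\sqrt\nu$. The *trees* form the smallest family that contains the leaves and is closed under the operations
$$(T_1,T_2,T_3)\mapsto T_1T_2^\top T_3,\qquad(T_1,T_2,T_3)\mapsto\epsilon^{-1}(W\circ T_1T_2^\top)T_3,\qquad T\mapsto\tau^{-1}NT.$$

Every tree is a homogeneous matrix polynomial in $(W,N)$. For $A$ in the span of the trees of degree $k$, let $\|A\|_{\mathsf T}$ be the infimum of $\sum_j|c_j|$ over finite representations $A=\sum_jc_jT_j$ by such trees.

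This is a norm on a finite-dimensional space. Indeed, by induction and Schur's inequality $\|W\circ Z\|\le\|W\|\|Z\|$, every tree of degree $k$ has spectral norm at most $\max(\|W\|/\epsilon,\|N\|/\tau)^k$ at any numerical $(W,N)$.

Let $\mathcal X$ be the Banach space of formal series $A=\sum_{k\ge0}A_k$ with $\|A\|_{\mathsf T}:=\sum_k\|A_k\|_{\mathsf T}<\infty$. For an $n\times n$ series $Z$, let $\|Z\|_\to$ be the norm of $A\mapsto ZA$ on $\mathcal X$. By multilinearity,

$$\|AB^\top\|_\to\le\|A\|_{\mathsf T}\|B\|_{\mathsf T},\qquad\|W\circ AB^\top\|_\to\le\epsilon\|A\|_{\mathsf T}\|B\|_{\mathsf T},\qquad\|N\|_\to\le\tau. \tag{7}$$

So in $\mathcal X$ the better bound of Section 2.2 holds uniformly.

To return to random matrices, let $D=\lceil\log n\rceil$ and $\widetilde A=\sum_{k\le D}A_k$. Truncation does not increase $\|\cdot\|_{\mathsf T}$. We substitute the random $(W,N)$ only into polynomials, and ordinary matrix norms always refer to the result. Define

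$$\|A\|_\sharp=\max\big\{\sqrt{\log n}\,\|A\|,\ \nu^{-1/2}\|A\|_{2,\infty}\big\}.$$

For a random variable $\xi\ge0$, put $[\![\xi]\!]=\inf_{a\ge0}\{a+n^{10}\,\mathbb E(\xi-a)_+\}$. This functional is monotone, homogeneous and countably subadditive. For $q\ge1$, $u\ge1$ and $b\ge[\![\xi]\!]$,

$$[\![\xi]\!]\le2\big(n^{10}\,\mathbb E\xi^q\big)^{1/q},\qquad\mathbb P\{\xi>2ub\}\le n^{-10}/u. \tag{8}$$

For the first bound, take $a=(n^{10}\mathbb E\xi^q)^{1/q}$ and use $(x-a)_+\le x^q/a^{q-1}$. The second is Markov's inequality.

**Lemma 1** (Transfer). *If $L$ is a large enough absolute constant, the following hold for all fixed $A,B\in\mathcal X$.*

1. *If $A$ has no constant term, then $[\![\,\|\widetilde A\|_\sharp]\!]\le\|A\|_{\mathsf T}$.*
2. *$[\![\,\|\mathcal K_l(\widetilde A,\widetilde B)\|\,]\!]\le\epsilon\|A\|_{\mathsf T}\|B\|_{\mathsf T}$ for $l=1,2,3$, and $[\![\,\|N\|\,]\!]\le\tau$.*
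3. *If $A$ has only terms of degree in $(D,8D]$, then $[\![\,\|A\|_{\rm F}]\!]\le n^{-29}\|A\|_{\mathsf T}$. For an $n\times n$ polynomial $Z$ with the same property, $[\![\,\|Z\|_{\rm F}]\!]\le n^{-27}\|Z\|_\to$.*

*Proof.* See Appendix A. ∎

### 5.2 Outline of the recipe

> **Step 1:** run the algorithm in $\mathcal X$, where (7) makes it a contraction.
>
> **Step 2:** truncate at degree $D$. By Lemma 1, the resulting matrices are incoherent, have good Hessians, and nearly satisfy the GD recursion.
>
> **Step 3:** show by induction that the true iterates stay polynomially close to them.

## 6 Analysis for matrix completion

### 6.1 Step 1: constructing the formal trajectory

Let $P_\perp=I-UU^\top$, and define linear maps on $\mathbb R^{n\times r}$ by
$$\mathcal AF=MF+F\Sigma,\qquad\mathcal JF=\mathcal A^{-1}(F\Sigma^{1/2}).$$
They act on series coefficientwise, so they commute with truncation and substitution.

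**Lemma 2.** *In the operator norms induced by either $\|\cdot\|_{\mathsf T}$ or $\|\cdot\|_\sharp$, left multiplication by $P_\perp$ has norm at most $2$, and*
$$\|\mathcal A\|\le2,\qquad\|\mathcal A^{-1}\|\le2/\lambda,\qquad\|\mathcal J\|\le4/\sqrt\lambda,\qquad\|(I-\eta\mathcal A)^t\|\le2(1-\eta\lambda)^t.$$
*If $U^\top\Gamma$ is symmetric and $\Delta=\mathcal J\Gamma$, then $X^{\star\top}\Delta$ is symmetric and*

$$(X^\star+\Delta)(X^\star+\Delta)^\top-M=\Gamma U^\top+U(P_\perp\Gamma)^\top+\Delta\Delta^\top. \tag{9}$$

*Proof.* See Appendix B.1. ∎

Let $\mathcal F\subset\mathcal X$ be the closed subspace of series $F$ that have no constant term and for which $U^\top F$ is symmetric. The next lemma constructs the formal initialization, iterates and limit, each up to rotation. We use the convention $\infty+1=\infty$.

**Lemma 3.** *There are $\Gamma^t\in\mathcal F$, for $t\in\{0,1,\dots,\infty\}$, such that the series $Y^t=X^\star+\mathcal J\Gamma^t$ satisfy*

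$$(Y^0Y^{0\top}-M^0)Y^0=0,\qquad Y^{t+1}Y^{t+1\top}=\mathcal G(Y^t)\mathcal G(Y^t)^\top, \tag{10}$$

*where $M^0=M+W\circ M+N$. Moreover, for finite $t$,*

$$\|\Gamma^\infty\|_{\mathsf T}\lesssim\tau,\qquad\|\Gamma^t-\Gamma^\infty\|_{\mathsf T}\lesssim\rho^{2t}\beta,\qquad\|\Gamma^{t+1}-\Gamma^t\|_{\mathsf T}\lesssim\eta\rho^{2t}\beta. \tag{11}$$

*Proof.* See Appendix B.2. ∎

The coefficients of these series are deterministic, so Lemma 1 applies to them.

### 6.2 Step 2: establishing incoherence of the truncated trajectory

The truncations satisfy (10) only up to the defects
$$Q=(\widetilde Y^0\widetilde Y^{0\top}-M^0)\widetilde Y^0,\qquad R^t=\widetilde Y^{t+1}\widetilde Y^{t+1\top}-\mathcal G(\widetilde Y^t)\mathcal G(\widetilde Y^t)^\top.$$

**Lemma 4.** *With probability at least $1-O(n^{-9})$, for all finite $t$ and $l=1,2,3$,*

$$\|\widetilde\Gamma^t\|_\sharp\lesssim w_t, \tag{12a}$$

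$$\|\mathcal K_l(\widetilde Y^t,\widetilde Y^t)\|+\|W\circ M\|+\|N\|\lesssim\beta, \tag{12b}$$

$$\|Q\|_{\rm F}\le n^{-25}w_0,\qquad\sum_{s<t}\rho^{t-1-s}\|R^s\|_{\rm F}\le n^{-25}w_t. \tag{12c}$$

*Proof.* See Appendix B.3. ∎

We work on this event for the rest of the section. Since $w_t\le c\lambda$, Lemma 2 and (12a) give

$$\|\widetilde Y^t-X^\star\|_\sharp\lesssim\frac{w_t}{\sqrt\lambda},\qquad\|\widetilde Y^t\widetilde Y^{t\top}-M\|\lesssim\frac{w_t}{\sqrt{\log n}},\qquad\|\widetilde Y^t\widetilde Y^{t\top}-M\|_\infty\lesssim\nu w_t. \tag{13}$$

These are the bounds of Theorem 1 with $\widetilde Y^t$ in place of $X^t\widehat H^t$. By Weyl's inequality, the eigenvalues of $\widetilde Y^{t\top}\widetilde Y^t$ lie in $[3\lambda/4,5/4]$.

We also use [TBS+16, Lemma 5.4], which states that for $X,Y\in\mathbb R^{n\times r}$,
$$\|XX^\top-YY^\top\|_{\rm F}^2\ge2(\sqrt2-1)\,\sigma_r(Y)^2\operatorname{dist}(X,Y)^2.$$
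Hence, for every $X$,

$$\|XX^\top-\widetilde Y^t\widetilde Y^{t\top}\|_{\rm F}^2\ge\tfrac\lambda2\operatorname{dist}(X,\widetilde Y^t)^2. \tag{14}$$

### 6.3 Step 3: proximity between the original and the truncated iterates

Let $d_t=\operatorname{dist}(X^t,\widetilde Y^t)$. Choose an optimal rotation $O^t$ and write $X^tO^t=\widetilde Y^t+V^t$. Then $\|V^t\|_{\rm F}=d_t$, and $\widetilde Y^{t\top}V^t$ is symmetric by optimality.

**Lemma 5.** *If $d_t\le n^{-2}$, then $d_{t+1}\le\rho d_t+2\lambda^{-1/2}\|R^t\|_{\rm F}$.*

*Proof.* Write $Y=\widetilde Y^t$ and $V=V^t$. The terms of $\nabla f(Y+V)$ that are nonlinear in $V$ are
$$p^{-1}\mathcal P_\Omega(VV^\top)(Y+V)+p^{-1}\mathcal P_\Omega(VY^\top+YV^\top)V.$$
Their Frobenius norm is at most $Cnd_t^2\le C\beta d_t$, by (6). Now (3), (12b), (13) and $V^\top Y=Y^\top V$ yield
$$\|\mathcal G(Y+V)-\mathcal G(Y)\|_{\rm F}\le\|V-\eta(VY^\top Y+YY^\top V)\|_{\rm F}+C\eta\beta d_t.$$
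The map $V\mapsto VY^\top Y+YY^\top V$ is self-adjoint with spectrum in $[3\lambda/4,5/2]$. As $\eta\le1/2$, the right-hand side is at most $(1-3\eta\lambda/4+C\eta\beta)d_t\le\rho d_t$.

Finally, $\mathcal G(Y+V)=X^{t+1}O^t$, and (14) gives $\operatorname{dist}(\mathcal G(Y),\widetilde Y^{t+1})\le2\lambda^{-1/2}\|R^t\|_{\rm F}$. The triangle inequality completes the proof. ∎

### 6.4 The base case: spectral initialization

**Lemma 6.** *$X^0$ is well defined, and $d_0\le16\|Q\|_{\rm F}/\lambda$.*

*Proof.* By (12b), $\|M^0-M\|<\lambda/2$. So the top $r$ eigenvalues of $M^0$ are positive and exceed all others in absolute value. Thus $X^0X^{0\top}$ is a best rank-$r$ approximation of $M^0$ in the Frobenius norm.

Write $Y=\widetilde Y^0$, $V=V^0$, $S=M^0-YY^\top$, and
$$B=X^0X^{0\top}-YY^\top=VY^\top+YV^\top+VV^\top.$$
Optimality gives $\|B-S\|_{\rm F}\le\|S\|_{\rm F}$. Using (14) and $SY=-Q$, we obtain
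$$\tfrac\lambda2d_0^2\le\|B\|_{\rm F}^2\le2\langle S,B\rangle\le4\|Q\|_{\rm F}d_0+2\|S\|d_0^2.$$
The claim follows because $\|S\|\le C\beta\le\lambda/8$. ∎

*Proof of Theorem 1.* Lemmas 5 and 6, (12c) and $\lambda\ge n^{-1/2}$ give, by induction on $t$,
$$d_t\le\rho^td_0+2\lambda^{-1/2}\sum_{s<t}\rho^{t-1-s}\|R^s\|_{\rm F}\le n^{-24}w_t\le n^{-2}.$$

It remains to replace $O^t$ by $\widehat H^t$. Let $\Delta=\widetilde Y^t-X^\star$. By Lemma 2 and (13), the matrix
$$B=\widetilde Y^{t\top}X^\star=\Sigma^{1/2}\big(I+\Sigma^{-1/2}\Delta^\top U\big)\Sigma^{1/2}$$
is symmetric and satisfies $B\succeq(\lambda/2)I$. The matrix $H=O^{t\top}\widehat H^t$ maximizes $\langle H,B+V^{t\top}X^\star\rangle$ among orthogonal matrices. Comparing it with $I$ gives
$$\tfrac\lambda4\|I-H\|_{\rm F}^2\le\tfrac12\operatorname{tr}\big[(I-H)^\top B(I-H)\big]=\langle I-H,B\rangle\le\|I-H\|_{\rm F}\,d_t.$$
Therefore
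$$\|X^t\widehat H^t-\widetilde Y^t\|_{\rm F}\le d_t+4\|\widetilde Y^t\|\,d_t/\lambda\le n^{-23}w_t.$$
This error is negligible in each bound of (13). Since $w_t=L\sqrt{\log n}\,\omega_t$, we obtain (5a) and (5b). ∎

## 7 Discussions

For well-conditioned PSD matrices, omitting regularization costs only a constant factor in sample size. Several questions remain.

- *The condition number.* The factor $\kappa^2$ makes the error of the spectral estimate small relative to $\sigma_{\min}$. We do not know whether GD can succeed without it.
- *Rectangular matrices and random initialization.* Lemma 1 does not depend on the algorithm, but each of these settings needs its own version of Lemma 3.
- *Other designs.* We have not improved the phase retrieval and blind deconvolution theorems of [MWCC20], whose sample sizes are already within logarithmic factors of optimal.

## A Proofs for the tree expansion

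Graphs in this appendix may have loops and parallel edges. Each edge $e=(u,v)$ carries an $n\times n$ kernel $K_e$. For a graph $G$ with root $o$, define
$$\operatorname{val}_i(G)=\sum_{\phi:V(G)\to[n],\ \phi(o)=i}\ \prod_{e=(u,v)}K_e\big(\phi(u),\phi(v)\big).$$
For connected $G$, put $c(G)=|E(G)|-|V(G)|+1$.

A *signal* edge has kernel $AB^\top$ for some leaves $A,B$. A *flat* edge has a deterministic kernel with entries bounded by $1/n$. Kernels of both kinds have spectral norm at most $1$, and their rows and columns have norm at most $\sqrt\nu$.

### A.1 Deterministic graph sums

We use Grothendieck's inequality, whose constant is less than $2$ [Kri79], in its dual form. If $a_i,b_j$ are vectors of norm at most $1$, then the matrix $(\frac12\langle a_i,b_j\rangle)_{i,j}$ is a convex combination of matrices $xy^\top$ with $x,y\in\{\pm1\}^n$.

**Lemma 7.** *Let $G$ be a connected graph of signal and flat edges in which no signal edge is a bridge. Then $|\operatorname{val}_i(G)|\le(2\nu)^{c(G)}$.*

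*Proof.* We prove a more general statement. Let a nonempty set $P$ of vertices have fixed labels, and sum over the labels of the other, *free*, vertices. Impose the hypotheses on the graph $G/P$, in which $P$ is merged into one root. We claim the bound $(2\nu)^{|E|-|V\setminus P|}$.

*Removing flat cycles.* Suppose that $G/P$ has a cycle of $\ell$ flat edges, containing $\ell'\le\ell$ free vertices. Fix their labels, add them to $P$, and delete the $\ell$ edges, which are now constants. The hypotheses are preserved, and the claimed exponent drops by $\ell-\ell'$. The sum over the newly fixed labels and the deleted edges together contribute at most $n^{\ell'-\ell}\le\nu^{\ell-\ell'}$.

By induction on the number of flat edges, we may therefore assume that they form a forest in $G/P$. Extend this forest to a spanning tree $\mathcal T$.

*Decomposing the graph.* Starting from the root, we grow a vertex set $S$ that always spans a subtree of $\mathcal T$. Take an edge $uv$ of $\mathcal T$ with $u\in S$ and $v\notin S$.

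- If $uv$ is flat, add it as a *pendant* edge.
- Otherwise it is not a bridge. So some edge $xy\notin\mathcal T$ joins a vertex $x$ in the subtree rooted at $v$ to a vertex $y$ outside that subtree. Add the *ear* that runs from $u$ down $\mathcal T$ to $x$, crosses to $y$, and climbs $\mathcal T$ until it meets $S$. Its interior vertices are new and distinct.

When $S$ contains every vertex, add each remaining edge as an ear of length one. These edges lie outside $\mathcal T$, so they are signal edges. Every ear contains exactly one edge outside $\mathcal T$. Hence there are $|E|-|V\setminus P|$ ears.

*Summing.* We eliminate the pieces in reverse order, allowing each vertex a weight function bounded by $1$. Summing over the new vertex of a pendant flat edge produces such a weight at its other end.

Summing over the interior of an ear produces a kernel $K_1D_1K_2\cdots D_{s-1}K_s$, where the $D_j$ are diagonal contractions. Its entries have the form $\langle a_i,b_j\rangle$ with $\|a_i\|_2,\|b_j\|_2\le\sqrt\nu$. For $s\ge2$ this follows from the row and column bounds. For $s=1$ it is the definition of a signal edge.

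By Grothendieck's inequality, this kernel is $2\nu$ times an average of sign matrices $xy^\top$. Absorb $x$ and $y$ into the weights at the ends of the ear, which may coincide. Each ear thus contributes a factor $2\nu$. ∎

### A.2 Expectations of diagrams

A *diagram* is a rooted graph with signal edges, *sampling* edges (kernel $W/\epsilon$) and *noise* edges (kernel $N/\tau$), subject to two conditions:

- the signal and noise edges form a connected, bridgeless, spanning subgraph, called the *skeleton*;
- the sampling and noise edges, called the *random* edges, form a forest.

**Lemma 8.** *Let $G$ be a diagram with skeleton $G_0$ and $K\le18D$ random edges. Suppose that its vertices are partitioned into $h\ge1$ groups, with no random edge between groups and at least two random edges within each group. Then*
$$|\mathbb E\operatorname{val}_i(G)|\le(2\nu)^{c(G_0)}K^{-h}(C/L)^K.$$

*Proof.* By (6), $K\nu\le p\le1$ and $2\nu\le1$. Let $b$ be the number of noise edges. We work with the kernels $W$ and $N$, and divide by $\epsilon^{K-b}\tau^b$ at the end.

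*1. Cumulants.* For each labeling, the moment–cumulant formula writes the expectation as a sum, over partitions $\pi$ of the random edges, of products of joint cumulants of the blocks. By independence, a block contributes zero unless all its edges receive the same unordered pair $\{j,k\}$. Singleton blocks contribute zero as well.

The cumulant generating function of $(\delta_{jk},\delta_{jk}E_{jk}/\sigma)$ is
$$\log\big(1+p\,(\mathbb Ee^{x+yE_{jk}/\sigma}-1)\big).$$
For complex $|x|,|y|\le1/5$ we have $|\mathbb Ee^{x+yE_{jk}/\sigma}-1|\le(2e)^{1/5}-1<1/2$. So the function is analytic and bounded by $p$ there. By Cauchy's estimate, a block of $s\ge2$ edges, $s'$ of them noise edges, has cumulant at most

$$5^s\,s!\,p^{1-s}\sigma^{s'} \tag{15}$$

in absolute value. If $s'=0$, the cumulant does not depend on $\{j,k\}$. If $s'=1$, it vanishes because $\mathbb EE_{jk}=0$.

Fix a contributing partition $\pi$ with $g$ blocks, of which $g_1$ contain noise edges. Then $g\le K/2$ and $g_1\le b/2$.

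*2. Identifying vertices.* Consider the indicator that $s$ edges receive the same unordered pair. It equals the sum, over the $2^{s-1}$ relative orientations, of the indicators that they receive the same ordered pair, minus $2^{s-1}-1$ times the indicator that all their endpoints agree.

Expanding every block in this way gives terms whose coefficients have total absolute value at most $2^K$. Each term is an unrestricted sum over labelings of a quotient $V'$ of the vertex set $V$.

In each term, factor out the bounds (15). A block without noise leaves a constant bounded by $1$. A block with noise leaves $n$ times a flat kernel. The remaining graph $G'$ is obtained from $G_0$ by identifying vertices and then replacing the parallel noise edges of each block by one flat edge. It is connected and has no signal bridge, so Lemma 7 applies, with
$$c(G')=c(G_0)+|V|-|V'|-b+g_1.$$

*3. Counting identifications.* Join two groups when some block meets both, and let $h'$ be the number of resulting *clusters*. The random forest has $|V|-K$ components, counting isolated vertices. Each component lies within one group, and components meeting a common block merge in the quotient. The image of the forest therefore has at most $|V|-K-(h-h')$ components. It also has at most $g$ distinct edges. Hence
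$$|V|-|V'|\ge K-g+h-h'.$$
Using Lemma 7 and $(n\nu)^{g_1}\le(n\nu)^{b/2}$, we bound the contribution of $\pi$ by

$$C^K(2\nu)^{c(G_0)}\Big(\frac\nu p\Big)^{K-g}\Big(\sigma\sqrt{\frac n\nu}\Big)^b\ \nu^{h-h'}\prod_{B\in\pi}|B|!\,. \tag{16}$$

*4. Counting partitions.* We claim that, for fixed $g$,

$$\sum_\pi\nu^{h-h'}\prod_{B\in\pi}|B|!\le8^KK^{K-g-h}. \tag{17}$$

The factorials count linear orders on the blocks. A partition with ordered blocks is determined by its $K-g$ *links*, which join each edge to its successor. A cluster with $h_j$ groups and $K_j$ random edges has at least $K_j/2\ge h_j$ links. In each cluster, mark $h_j-1$ links that connect its groups, and designate one further link as spare. Encode the configuration by the following choices.

- For each edge, specify whether its outgoing link is absent, marked, spare or ordinary. There are at most $4^K$ choices, and they determine $h'$.
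- Specify the targets of the marked links. There are at most $K^{h-h'}$ choices, and they determine the clusters.
- Specify the target of each spare link within its cluster. There are at most $\prod_jK_j\le2^K$ choices.
- Specify the targets of the ordinary links. There are at most $K^{K-g-h}$ choices.

Since $(K\nu)^{h-h'}\le1$, this proves (17).

*5. Conclusion.* Sum (16) over $\pi$ and over $g\le K/2$, using (17) and $K\nu/p\le1$. The result is at most
$$C^K(2\nu)^{c(G_0)}K^{-h}(K\nu/p)^{K/2}\big(\sigma\sqrt{n/\nu}\big)^b.$$
The lemma follows because $\tau=\epsilon\sigma\sqrt{n/\nu}$ and $\sqrt{K\nu/p}\le6\epsilon/L$. ∎

### A.3 Proof of Lemma 1

*Trees as paths.* Every tree $T$ is represented by a path of signal and noise edges, running from a root to a tip, together with sampling edges between its vertices and a leaf $A$ at the tip. Row $i$ of $T$ is the sum, over labelings with root label $i$, of the product of the kernels times the row of $A$ indexed by the tip. The random edges form a forest, and their number is the degree of $T$.

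This follows by induction. A leaf is a single vertex. For $T_1T_2^\top T_3$, join the tips of $T_1$ and $T_2$ by the signal edge formed from their leaves, and identify the roots of $T_2$ and $T_3$. For the second operation, also add a sampling edge between the roots of $T_1$ and $T_2$, which lie in different components of the random forest. For the third, attach a new root by a noise edge.

In particular, for trees $T$ and $T'$, the entry $(TT'^\top)_{ii}$ is the value of a diagram whose skeleton is a cycle.

*Norms of a tree.* Let $T$ have degree $1\le k\le8D$. Put $h=\lceil D/k\rceil$, $q=2h$ and $K=qk$. Then $2D\le K\le18D$ and $n^{1/q}\le e^{k/2}$.

The quantity $\|T_{i,\cdot}\|_2^q=((TT^\top)_{ii})^h$ is the value of $h$ cycles glued at the root. Its random edges still form a forest. Lemma 8, with one group, gives
$$\mathbb E\|T\|_{2,\infty}^q\le n(2\nu)^h(C/L)^K.$$

The entry $((TT^\top)^h)_{ii}$ is the value of a diagram whose skeleton is a single cycle. It has $h$ groups, each consisting of two copies of $T$ with a common root. Hence
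$$\mathbb E\|T\|^q\le\mathbb E\operatorname{tr}(TT^\top)^h\le nK^{-h}(C/L)^K.$$

Since $K\ge\log n$, the first bound in (8) yields, for large $L$,

$$[\![\,\|T\|_\sharp]\!]\le(C/L)^k\le e^{-30k}. \tag{18}$$

Part 1 follows from (18) by subadditivity. So does the first claim of part 3, because $\|A\|_{\rm F}\le\sqrt n\|A\|_\sharp$ and $e^{-30k}\le n^{-30}$ for $k>D$. For the second claim, use $\|Z\|_{\rm F}\le\sum_i\|Ze_ie_1^\top\|_{\rm F}$ and $\|e_ie_1^\top\|_{\mathsf T}\le\nu^{-1/2}\le\sqrt n$.

*Operator norms.* Let $\mathcal K=\epsilon^{-1}\mathcal K_l(T_1,T_2)$ for trees $T_1,T_2$ of degree at most $D$. Both $\mathcal K$ and $\mathcal K^*$ map trees to trees, and they raise the degree by $k=\deg T_1+\deg T_2+1\le8D$. Define $h,q,K$ as above.

The matrices $V_{ia}=\sqrt\nu\,e_ie_a^\top$ are leaves, so $T_{ia}=(\mathcal K^*\mathcal K)^hV_{ia}$ is a tree of degree $K$. Lemma 8, with one group, gives
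$$\mathbb E\|\mathcal K\|^q\le\mathbb E\operatorname{tr}(\mathcal K^*\mathcal K)^h=\nu^{-1}\sum_{i,a}\mathbb E(T_{ia}V_{ia}^\top)_{ii}\le2n^2(C/L)^K.$$
Thus $[\![\,\|\mathcal K\|\,]\!]\le1$ for large $L$. The same argument applies to $V\mapsto\tau^{-1}NV$, with $k=1$. Bilinearity and subadditivity now give part 2. ∎

## B Proofs for the trajectory

### B.1 Proof of Lemma 2

Let $B$ be a deterministic $r\times r$ matrix. In both norms, the maps $F\mapsto FB$ and $F\mapsto UBU^\top F$ have norm at most $\|B\|$. For $\|\cdot\|_\sharp$ this follows from $\|U\|_{2,\infty}\le\sqrt\nu$. For $\|\cdot\|_{\mathsf T}$ it follows from (7), since $FB=FU^\top(UB)$ and $\|UB\|_{\mathsf T}\le\|B\|$. This gives $\|\mathcal A\|\le2$.

For any function $\varphi:[0,1]\to[0,1]$, we have
$$\varphi(M)=\varphi(0)I+U\big(\varphi(\Sigma)-\varphi(0)I\big)U^\top.$$
So left multiplication by $\varphi(M)$ has norm at most $2$. This covers $P_\perp$, $e^{-sM}$ and $(I-2\eta M)^s$. The remaining norm bounds follow from
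$$\mathcal A^{-1}F=\int_0^\infty e^{-sM}Fe^{-s\Sigma}\,ds,\qquad\|\Sigma^{1/2}e^{-s\Sigma}\|\le(es)^{-1/2}e^{-s\lambda/2},$$
and
$$(I-\eta\mathcal A)^tF=2^{-t}\sum_{s=0}^t\binom ts(I-2\eta M)^{t-s}F(I-2\eta\Sigma)^s.$$

Now let $U^\top\Gamma$ be symmetric. Then
$$X^{\star\top}\Delta=\int_0^\infty\Sigma^{1/2}e^{-s\Sigma}(U^\top\Gamma)\,e^{-s\Sigma}\Sigma^{1/2}\,ds$$
is symmetric. The matrix $Z=\Delta X^{\star\top}+X^\star\Delta^\top$ therefore satisfies $ZX^\star=\mathcal A\Delta=\Gamma\Sigma^{1/2}$, that is, $ZU=\Gamma$. Since $Z$ is symmetric and $P_\perp ZP_\perp=0$, we get $Z=\Gamma U^\top+U(P_\perp\Gamma)^\top$. This proves (9). ∎

### B.2 Proof of Lemma 3

Throughout this proof, $\|\cdot\|$ denotes $\|\cdot\|_{\mathsf T}$ or $\|\cdot\|_\to$. Let $\mathbb B=\{F\in\mathcal F:\|F\|\le\beta\}$. For a map $\psi$ on $\mathbb B$, put $[\psi]=\sup\|\psi\|+\beta\operatorname{Lip}(\psi)$. By the product rule, this quantity is submultiplicative and (7) holds for it too. Note also that $\mathcal A^{-1}$ preserves $\mathcal F$.

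*1. Coordinates.* We parametrize a factor $Y$ by $F=(YY^\top-M)U$. For $F\in\mathbb B$, consider the map
$$\Gamma\mapsto F-(\mathcal J\Gamma)(\mathcal J\Gamma)^\top U$$
on the ball of radius $2\beta$ in $\mathcal F$. Its quadratic term has norm at most $64\beta^2/\lambda\le\beta$ and Lipschitz constant at most $64\beta/\lambda\le1/2$. So there is a unique fixed point $\Gamma(F)$. It is $2$-Lipschitz in $F$, and $\Gamma(0)=0$.

Put $Y(F)=X^\star+\mathcal J\Gamma(F)$ and $\mathcal E(F)=Y(F)Y(F)^\top-M$. From (9) and (7),

$$\mathcal E(F)U=F,\qquad[\mathcal E]\lesssim\beta,\qquad[W\circ\mathcal E]\lesssim\epsilon\beta. \tag{19}$$

If a series $Y$ has constant term $X^\star$, then $U^\top Y$ is invertible as a formal power series. Hence $Z=YY^\top$ satisfies

$$Z=ZU\,(U^\top ZU)^{-1}(ZU)^\top, \tag{20}$$

so $Z$ is determined by $ZU$.

*2. Initialization.* Let $H=W\circ M+N$, so that $\|H\|\le\beta/16$, and let $S_0=\mathcal E-H$. Consider the map from $\mathbb B$ to $\mathcal F$ given by
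$$F\mapsto HU-\mathcal A^{-1}\big((S_0\mathcal E+\mathcal ES_0)U\big).$$
By (19), its second term has $[\,\cdot\,]\lesssim\beta^2/\lambda$. It is therefore a contraction of $\mathbb B$, and its fixed point satisfies $\|F^0\|\le\beta/8$.

For every $n\times n$ series $S$ we have $\mathcal A(SU)=(SM+MS)U$. With $Y=Y(F^0)$ and $G=S_0Y$, the fixed-point equation thus reads
$$(GY^\top+YG^\top)U=0.$$
Also, $Y^\top G$ is symmetric. Suppose that $G\ne0$, and let $G_k$ be its nonzero homogeneous part of lowest degree. Then $X^{\star\top}G_k$ is symmetric, and
$$0=(G_kX^{\star\top}+X^\star G_k^\top)X^\star=\mathcal AG_k.$$
This contradicts the invertibility of $\mathcal A$. So $G=0$, which is the first identity in (10).

*3. Iteration.* Let $S=\mathcal E+W\circ\mathcal E-N$. By (2), $\mathcal G(Y(F))=(I-\eta S)Y(F)$. Define
$$\Phi(F)=\big(\mathcal G(Y(F))\,\mathcal G(Y(F))^\top-M\big)U\in\mathcal F.$$
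Expanding the product gives

$$\Phi(F)-NU=(I-\eta\mathcal A)(F-NU)+\eta\Psi(F), \tag{21}$$

where
$$\Psi=-\mathcal A\big((W\circ\mathcal E)U\big)-(S\mathcal E+\mathcal ES)U+\eta S(M+\mathcal E)SU.$$
By (19), $[\Psi]\lesssim\beta^2$. In addition, $\|\Psi(0)\|=\eta\|NMNU\|\le\tau^2$.

Introduce the norm $\|F\|'=\sup_{t\ge0}(1-\eta\lambda)^{-t}\|(I-\eta\mathcal A)^tF\|$. Lemma 2 gives $\|F\|\le\|F\|'\le2\|F\|$, and in this norm $I-\eta\mathcal A$ has norm at most $1-\eta\lambda$. The closed set
$$\mathbb S=\{F\in\mathcal F:\|F-NU\|'\le\beta/2\}$$
lies in $\mathbb B$ and contains $F^0$. By (21), $\Phi$ maps $\mathbb S$ into itself, since $(1-\eta\lambda)\beta/2+C\eta\beta^2\le\beta/2$. Its Lipschitz constant for $\|\cdot\|'$ is at most
$$1-\eta\lambda+C\eta\beta\le1-\eta\lambda/2\le\rho^2.$$

Let $F^{t+1}=\Phi(F^t)$, and let $F^\infty$ be the fixed point of $\Phi$ in $\mathbb S$. Since $\|F^1-F^0\|\lesssim\eta\beta$ by (21), we get
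$$\|F^t-F^\infty\|\lesssim\rho^{2t}\beta,\qquad\|F^{t+1}-F^t\|\lesssim\eta\rho^{2t}\beta.$$
Furthermore, $F^\infty=NU+\mathcal A^{-1}\Psi(F^\infty)$. Hence
$$\|F^\infty\|\le\tau+\tfrac2\lambda\big(\tau^2+C\beta\|F^\infty\|\big),$$
which gives $\|F^\infty\|\lesssim\tau$.

Set $\Gamma^t=\Gamma(F^t)$. The bounds (11) follow because $\Gamma(\cdot)$ is $2$-Lipschitz. The two sides of the second identity in (10) agree after multiplication by $U$, so they are equal by (20). ∎

### B.3 Proof of Lemma 4

By (11) and Lemma 2, every $Y^t$ and $\widetilde Y^t$ has $\|\cdot\|_{\mathsf T}\le2$.

*1. Proof of (12a) and (12b).* Note that $\|W\circ M\|=\|\mathcal K_3(X^\star,X^\star)\|$. By Lemma 1 and (8), with probability $1-O(n^{-10})$,

$$\|\widetilde\Gamma^\infty\|_\sharp+\|N\|\lesssim\tau,\qquad\|\mathcal K_l(\widetilde Y^\infty,\widetilde Y^\infty)\|+\|W\circ M\|\lesssim\epsilon. \tag{22}$$

Divide time into intervals $I_j=[jm,(j+1)m)$, where $m=\lceil1/\eta\rceil$ and $j\ge0$. Let $\mathcal L_j$ be the list consisting of $\Gamma^{jm}-\Gamma^\infty$ followed by the increments $\Gamma^{s+1}-\Gamma^s$ for $s\in I_j$. By (11), the tree norms of its members sum to at most $C\rho^{2jm}\beta$. For $t\in I_j$, the series $\Gamma^t-\Gamma^\infty$ is a partial sum of $\mathcal L_j$.

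Let $\xi_j=\sum_{A\in\mathcal L_j}\|\widetilde A\|_\sharp$. Let $\zeta_j$ be the sum of $\|\mathcal K_l(\widetilde A,\widetilde B)\|$ over $l$ and over all pairs $(A,B)$ from the list $(Y^\infty,\mathcal J\mathcal L_j)$ other than $(Y^\infty,Y^\infty)$. Then for $t\in I_j$,
$$\|\widetilde\Gamma^t-\widetilde\Gamma^\infty\|_\sharp\le\xi_j,\qquad\|\mathcal K_l(\widetilde Y^t,\widetilde Y^t)-\mathcal K_l(\widetilde Y^\infty,\widetilde Y^\infty)\|\le\zeta_j.$$

Lemma 1 gives $[\![\xi_j]\!]+[\![\zeta_j]\!]\lesssim\rho^{2jm}\beta$. Apply (8) with $u=\rho^{-jm}$. We obtain $\xi_j+\zeta_j\lesssim\rho^{jm}\beta$ for all $j$, except with probability at most
$$n^{-10}\sum_{j\ge0}\rho^{jm}\le n^{-10}\sum_{j\ge0}e^{-j\lambda/4}\lesssim n^{-10}/\lambda\le n^{-9}.$$
Since $\rho^m\ge1/2$, we have $\rho^{jm}\beta\le2\rho^t\beta\le32w_t$ for $t\in I_j$. Together with (22), this proves (12a) and (12b).

*2. Proof of (12c).* The series $Y^t$ and $\widetilde Y^t$ agree up to degree $D$. So by (10), the polynomials $Q$ and $R^t$, including $R^\infty$, have no terms of degree at most $D$. Their degrees are at most $6D+2\le8D$. Part 3 of Lemma 1 therefore applies to them and to the differences $R^t-R^\infty$.

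Write
$$R^t=\widetilde Y^{t+1}\widetilde Y^{t+1\top}-\widetilde Y^t\widetilde Y^{t\top}+\eta\,\Theta(\widetilde Y^t),$$
where
$$\Theta(Y)=\nabla f(Y)Y^\top+Y\nabla f(Y)^\top-\eta\nabla f(Y)\nabla f(Y)^\top.$$
By (2) and (7), $\Theta$ is $O(1)$-Lipschitz from $\{\|Y\|_{\mathsf T}\le2\}$ to the norm $\|\cdot\|_\to$. Also $\|\Theta(X^\star)\|_\to\lesssim\tau$, because $\nabla f(X^\star)=-NX^\star$. Hence (11) and Lemma 2 give
$$\|Q\|_{\mathsf T}\lesssim\frac\beta{\sqrt\lambda},\qquad\|R^\infty\|_\to\lesssim\frac{\eta\tau}{\sqrt\lambda},\qquad\|R^s-R^\infty\|_\to\lesssim\frac{\eta\rho^{2s}\beta}{\sqrt\lambda}.$$

By Lemma 1, countable subadditivity and (8), with probability $1-O(n^{-10})$,
$$\|Q\|_{\rm F}\lesssim\frac{n^{-29}\beta}{\sqrt\lambda},\qquad\|R^\infty\|_{\rm F}\lesssim\frac{n^{-27}\eta\tau}{\sqrt\lambda},\qquad\sum_{s\ge0}\rho^{-s}\|R^s-R^\infty\|_{\rm F}\lesssim\frac{n^{-27}\beta}{\lambda^{3/2}}.$$
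Using $1-\rho=\eta\lambda/4$, we conclude that
$$\sum_{s<t}\rho^{t-1-s}\|R^s\|_{\rm F}\lesssim n^{-27}\lambda^{-3/2}(\tau+\rho^t\beta).$$
Since $\lambda\ge n^{-1/2}$ and $n$ is large, (12c) follows. ∎
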